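\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Cx}{\mathbb{C}}
\newcommand{\fp}{\mathfrak{p}}
\newcommand{\fk}{\mathfrak{k}}
\newcommand{\fg}{\mathfrak{g}}
\newcommand{\fa}{\mathfrak{a}}
\newcommand{\fn}{\mathfrak{n}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\zz}{^{\top}}
\newcommand{\ff}{_{\mathrm{F}}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[1]{\langle #1\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\ad}{ad}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\diag}{diag}

\title{Optimization flows landing on the fibers of a moment map}
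\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The landing flow on the Stiefel manifold converges globally because its trajectories never meet a level set on which the constraints degenerate. For general constraints, this property has to be assumed. We show that it is not needed when the feasible set is a compact fiber of a quadratic moment map. This class includes frames with prescribed norms and frame operator, doubly stochastic operators, the solution sets of Horn's problem, and tensors with prescribed marginals. For every objective, every attainable target and every landing parameter, almost every trajectory passes through all the degenerate level sets on its way, lands at an exponential rate, and converges to the critical set. The starting point only has to be rotated once, and not even that for targets such as the identity. The feasible set may be singular. We also prove convergence to a single point for analytic objectives, a discrete-time counterpart, and an explicit global error bound. The last gives a polynomial bound for the tensor version of the Paulsen problem.
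\end{abstract}

\section{Introduction}
We wish to minimize a function $f\in C^2(\R^d)$ under a system of quadratic equations,
\begin{equation}\label{prob}
\min_{x\in\R^d} f(x)\qquad\text{s.\,t.}\quad \tfrac12\,x\zz Ax=\ip{c,A}\quad\text{for all }A\in\fp .
\end{equation}
Here $c\in\fp$, and $\fp$ is a linear space of symmetric $d\times d$ matrices that is closed under double commutators:
\begin{equation}\label{eq:triple}
[[A,B],C]\in\fp\qquad\text{for all }A,B,C\in\fp .
\end{equation}
The map $\mu:\R^d\to\fp$ defined by $\ip{\mu(x),A}=\frac12x\zz Ax$ is called the \emph{moment map}. The feasible set is its fiber $\M:=\mu^{-1}(c)$. The following constraints have this form, over both the real and the complex numbers:
\begin{itemize}
\item[(a)] $X\zz X=S$, which is the Stiefel manifold when $S=I$;
\item[(b)] $X\zz X=S$ with prescribed row norms, for instance unit norm tight frames;
\item[(c)] $\sum_iX_i\zz X_i=S$ and $\sum_iX_iX_i\zz=T$, for instance unital quantum channels;
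\item[(d)] $X_i\zz X_i=S_i$ and $\sum_iX_iX_i\zz=T$, which prescribes the spectra and the sum of the matrices $X_iX_i\zz$ (Horn's problem);
\item[(e)] prescribed Gram matrices for the mode-wise flattenings of a tensor (the one-body quantum marginal problem).
\end{itemize}
In (b)--(e), restoring feasibility is itself an iterative task, and $\M$ can have singular points. Methods that avoid retractions are therefore attractive.

\citet{AP22} introduced the landing flow on the orthogonal group, and \citet{GVAA22} carried it over to the Stiefel manifold. The latter paper interprets the flow as a Riemannian gradient flow along the layer $\{X:X\zz X=M\}$, combined with a normal motion under which $M$ obeys an equation independent of $f$. Convergence from every matrix of full rank follows. Flows with a similar splitting exist for general equality constraints \citep{Tan80,Yam80,FAD20,STMM23,VAGA24,GF26}. The convergence theorems that we know for them assume that the Jacobian of the constraints has full rank on a region that confines the trajectory. In (b)--(e) this is a local assumption at best. The critical values of $\mu$ form walls inside its image, and a trajectory that starts far from $\M$ may have to cross many of them.

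Global results are available for the feasibility problem alone. They concern the gradient flow of $\norm{\mu-c}^2$ \citep{Kir84a,Nes84,NS23} and scaling algorithms \citep{BFGOWW19}, and they use the fact that the motion stays in one orbit of a matrix group. An objective destroys this property. Indeed, adding the projected gradient of $f$ to that gradient flow can prevent an open set of trajectories from landing; see \S\ref{sec:sharp}.

We prove that a landing flow converges almost globally for all problems~\eqref{prob} with compact, nonempty $\M$ and independent constraints. No rank condition is imposed along the way or on $\M$ (Theorems~\ref{thm:exist}, \ref{thm:critical} and~\ref{thm:second}). The feature of the Stiefel flow that has to be kept is the autonomous motion of the layer. When the layer moves straight towards $c$ within a Weyl chamber, every degenerate point on the way turns out to be a strict saddle, and no objective can stabilize it. The same geometry yields a global error bound whose constant depends only on the \emph{best} conditioned point of $\M$ (Theorem~\ref{thm:error}). Compared with the Stiefel flow there are two costs. Each evaluation of the field requires a linear solve, and the exceptional set of starting points is null but not explicit.

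Notation is collected in \S\ref{sec:notation}. The flow is defined in \S\ref{sec:flow}, its geometry is described in \S\ref{sec:geometry}, and its convergence is proved in \S\ref{sec:convergence}. We conclude in \S\ref{sec:conclusion}.

\section{Notation}\label{sec:notation}
Vectors carry the Euclidean norm. For $d\times d$ matrices, $\ip{A,B}$ is a fixed positive multiple of $\tr(A\zz B)$, chosen so that the associated norm $\norm{A}$ dominates the spectral norm on $\fp$. The multiple $1$ will do, and the choice matters only in \S\ref{sec:distance}. We write $\ad A:=[A,\cdot\,]$. The letter $C$ in an estimate denotes a constant that may change from line to line.

The \emph{residual} is $h(x):=\mu(x)-c$, and the \emph{layer} over $b\in\fp$ is $\M_b:=\mu^{-1}(b)$. The derivative $J(x):=\mathrm{D}\mu(x)$ has adjoint $J(x)^*A=Ax$. A point $x$ is \emph{regular} if $J(x)$ is onto $\fp$, and \emph{singular} otherwise. At regular points we set
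\[
J^+:=J^*(JJ^*)^{-1},\qquad P:=I-J^+J,
\]
so that $P(x)$ is the orthogonal projector onto $\ker J(x)=(\fp x)^\perp$.

Let $\fk$ be the span of $[\fp,\fp]$. By~\eqref{eq:triple}, $\fg:=\fk\oplus\fp$ is a Lie algebra closed under transposition. The group $K$ generated by $\exp\fk$ is a compact group of orthogonal matrices, and
\begin{equation}\label{eq:equiv}
\mu(kx)=k\mu(x)k\zz,\qquad J(x)Bx=[B,\mu(x)]\qquad(k\in K,\ B\in\fk).
\end{equation}
We call $kbk\zz$ a \emph{conjugate} of $b$. Given a maximal abelian subspace $\fa\subset\fp$, the self-adjoint maps $\ad A$, $A\in\fa$, are simultaneously diagonalizable on $\fg$. Their nonzero joint eigenvalues are linear forms on $\fa$, called \emph{roots}. An (open) \emph{Weyl chamber} is a connected component of the subset of $\fa$ on which no root vanishes. We use three standard facts; see \citet[Ch.~VI]{Kna02} and \citet[Ch.~I, \S5]{Hel84}.
\begin{itemize}
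\item[(F1)] All chambers are conjugate. Every $b\in\fp$ has exactly one conjugate in each closed chamber.
\item[(F2)] If $b$ lies in an open chamber of $\fa$, then $[\fk,b]$ is the orthogonal complement of $\fa$ in $\fp$.
\item[(F3)] The union of the conjugates of a null subset of $\fa$ is null in $\fp$.
\end{itemize}
For example, when $\fp$ consists of all symmetric matrices, the diagonal matrices with strictly decreasing entries form a chamber.

\section{Landing flow on the fibers of a moment map}\label{sec:flow}
\emph{Standing assumptions:} $\fp$ satisfies~\eqref{eq:triple} and contains a positive definite matrix; some point of $\R^d$ is regular; and $\M\neq\emptyset$.

Thus $\mu$ is proper, and the singular points form a proper algebraic subset of $\R^d$, which may meet or even contain $\M$. In (a) and (b), with $X\in\R^{n\times p}$ and $p\le n$, the space $\fp$ consists of the operators $X\mapsto XB$ and $X\mapsto AX+XB$ respectively, with $B$ symmetric and $A$ diagonal. In (c) and (d), with at least two square matrices $X_i$, it consists of the operators $(X_i)\mapsto(AX_i+X_iB_i)$ with $A,B_i$ symmetric, the $B_i$ being equal in (c). If such an operator annihilates a generic point, then $A$ commutes with each $X_iX_i\zz$. Hence $A$ is scalar and the operator is zero, so generic points are regular. Case (e) is discussed in Corollary~\ref{cor:tensor}.

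For $\lambda>0$, the \emph{landing system} on the open set of regular points is
\begin{equation}\label{eq:flow}
\dot x=-\Lambda(x),\qquad \Lambda(x):=P(x)\nabla f(x)+\lambda J(x)^+h(x).
\end{equation}
The first term is the Riemannian gradient of $f$ on the layer through $x$, and the second is normal to that layer. The field $\Lambda$ is classical \citep{Tan80,Yam80,FAD20}; what is new here is its global behavior. On the Stiefel manifold, $J^+h=\frac12X(X\zz X-I)(X\zz X)^{-1}$, which is the normal term of \citet{GVAA22} multiplied on the right by $\frac12(X\zz X)^{-1}$.

Since $J\Lambda=\lambda h$, every solution satisfies
\begin{equation}\label{eq:decay}
h(x(t))=\e^{-\lambda t}h(x_0)
\end{equation}
for as long as it exists. In particular it is bounded, and it can cease to exist only by approaching the singular set.

By~\eqref{eq:decay}, $\mu(x(t))$ runs along the segment from $\mu(x_0)$ to $c$. The image of $\mu$ need not be convex, so the starting point has to be prepared. We say that $b\in\fp$ is \emph{aligned} if $b$ and $c$ lie in a common closed chamber. By (F1), every $b$ has an aligned conjugate $k(b)\,b\,k(b)\zz$. Fix a Borel choice of $k(b)\in K$ and put
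\[
x^\sharp:=k(\mu(x))\,x .
\]
In the examples, this rotates $x$ so that each Gram matrix shares an eigenbasis with its target, with the eigenvalues in the same order. We call $c$ \emph{central} if it commutes with $\fg$, as it does when all target Gram matrices are multiples of the identity. Then every $b$ is aligned and we take $x^\sharp=x$.

A statement holds \emph{for almost every start} if it holds for the solution with $x_0=x^\sharp$, for Lebesgue-almost every $x\in\R^d$.

\section{Interpretation of the landing flow}\label{sec:geometry}
We show that the layers visited by a typical trajectory are the level sets of a function $s$ on a smooth manifold. The singular points are the critical points of $s$, and the Hessian of $s$ has a negative eigenvalue at each of those lying between the start and the target.

\subsection{The manifold swept by the layers}
Call $b\in\fp\setminus\{c\}$ \emph{admissible} if it is a regular value of $\mu$, it lies in an open chamber whose closure contains $c$, and $\Delta:=b-c$ satisfies
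\begin{equation}\label{eq:transversal}
\range J(x)+\R\Delta=\fp
\end{equation}
whenever $h(x)=s\Delta$ with $0<s\le1$. The use of Sard's theorem in the next proof follows \citet{Sma76}.

\begin{prop}\label{prop:admissible}
For almost every $b\in\fp$, all aligned conjugates of $b$ are admissible.
\end{prop}
\begin{proof}
Fix an open chamber $\fa_+\subset\fa$ whose closure contains $c$. If $b'$ is an aligned conjugate of $b$, then by (F1) the pair $(b',c)$ is conjugate to $(b_+,c)$, where $b_+$ is the conjugate of $b$ in the closure of $\fa_+$. By~\eqref{eq:equiv} and (F3), it suffices to show that almost every point of $\fa_+$ is admissible.

By~\eqref{eq:equiv} and (F2), the range of $J(x)$ contains the orthogonal complement of $\fa$ whenever $\mu(x)\in\fa_+$. Hence $Y:=\mu^{-1}(\fa_+\setminus\{c\})$ is a submanifold. Apply Sard's theorem to $\mu:Y\to\fa$ and to the map $h/\norm{h}$ from $Y$ to the unit sphere of $\fa$. For almost every $b\in\fa_+$, the point $b$ is a regular value of the first map and $\Delta/\norm{\Delta}$ is a regular value of the second. The first property gives $\fa\subset\range J(x)$ on $\M_b$. The second gives $\fa\subset\range J(x)+\R\Delta$ whenever $h(x)=s\Delta$ with $0<s\le1$.
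\end{proof}

Fix an admissible $b$ and define
\[
\W:=\{x\in\R^d:\ h(x)\in\R\Delta\text{ and \eqref{eq:transversal} holds}\},\qquad h(x)=:s(x)\Delta\quad(x\in\W).
\]
This is an analytic and semialgebraic submanifold with tangent spaces $\mathrm{T}_x\W=\{v:J(x)v\in\R\Delta\}$. It contains the entire layer over $c+s\Delta$ for every $s\in(0,1]$. Therefore $\{x\in\W:s_1\le s(x)\le1\}$ is compact for every $s_1>0$. Let $\Pi(x)$ be the orthogonal projector onto $\mathrm{T}_x\W$, and let $\nu$ be the Riemannian gradient of $s$ on $\W$.

\begin{prop}\label{prop:desing}
A point $x\in\W$ is singular if and only if $\nu(x)=0$. The vector field
\begin{equation}\label{eq:desing}
\widetilde\Lambda:=\lambda s\,\nu+\bigl(\norm{\nu}^2\Pi-\nu\nu\zz\bigr)\nabla f
\end{equation}
is $C^1$ on $\W$ and equals $\norm{\nu}^2\Lambda$ at regular points. At a singular point it vanishes, and its derivative there is $\lambda s\operatorname{Hess}s$, whatever $f$ is.
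\end{prop}
\begin{proof}
For $v\in\mathrm{T}_x\W$ we have $J(x)v=\ip{\nu,v}\Delta$. Hence $\nu\ne0$ if and only if $\Delta\in\range J(x)$, which by~\eqref{eq:transversal} means that $x$ is regular. In that case the shortest solution of $J(x)v=\Delta$ is $J^+\Delta=\nu/\norm{\nu}^2$, and $P=\Pi-\nu\nu\zz/\norm{\nu}^2$. This gives $\widetilde\Lambda=\norm{\nu}^2\Lambda$. The second term of~\eqref{eq:desing} is quadratic in $\nu$, so it does not contribute to the derivative where $\nu=0$.
\end{proof}

\subsection{Singular points are saddles}
The two results of this subsection adapt arguments that were developed to describe the facets of moment polytopes. The dominance condition in Lemma~\ref{lem:dense} comes from \citet{BS00} and \citet{Res10}. The index count in Proposition~\ref{prop:saddle} is a real version of a computation of \citet{VW17}. We give direct proofs.

For a symmetric or Hermitian matrix $\xi$ and $r\in\R$, let $U_r(\xi)$ be the sum of the eigenspaces of $\xi$ with eigenvalue at least $r$, taken in $\R^d$ or $\Cx^d$ according to the context.

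\begin{lem}\label{lem:dense}
Let $\xi\in\fp$ commute with $c$. Let $\fn\subset\fg$ be spanned by joint eigenvectors of $\ad\xi$ and $\ad c$ whose eigenvalues are negative for $\ad\xi$ and nonpositive for $\ad c$. Suppose that
\begin{equation}\label{eq:onto}
\fn u+U_r(\xi)=\R^d\qquad\text{for some }u\in U_r(\xi).
\end{equation}
Then for every $y\in\M$ there is a Hermitian matrix $\xi'\in\fp+\mathrm{i}\fk$, unitarily similar to $\xi$, such that
\[
y\in U_r(\xi')\qquad\text{and}\qquad y\zz\xi'y\le2\ip{c,\xi}.
\]
\end{lem}
\begin{proof}
Let $\mathcal{X}$ be the compact set of those $\xi'\in\fp+\mathrm{i}\fk$ that are unitarily similar to $\xi$ and satisfy $\tr(c\xi')\le\tr(c\xi)$. If $\xi'=A+\mathrm{i}B\in\mathcal{X}$ and $y\in\M$, then $y\zz\xi'y=y\zz Ay=2\ip{c,A}\le2\ip{c,\xi}$. It thus suffices to show that the closed set $\bigcup_{\xi'\in\mathcal{X}}U_r(\xi')$ is all of $\Cx^d$.

Every $E\in\fn+\mathrm{i}\fn$ is strictly block triangular in an eigenbasis of $\xi$, hence nilpotent. So $(E,v)\mapsto\e^Ev$ is a polynomial map from $(\fn+\mathrm{i}\fn)\times U_r(\xi)$ to $\Cx^d$. By~\eqref{eq:onto}, its derivative at $(0,u)$ is onto. By Chevalley's theorem its image contains a nonempty Zariski open set, and so it is dense. It remains to find, for each such $E$, a matrix $\xi'\in\mathcal{X}$ with
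\begin{equation}\label{eq:flag}
U_q(\xi')=\e^EU_q(\xi)\qquad\text{for all }q\in\R .
\end{equation}

We use the differential form of the QR factorization \citep{Sym82}. For $Z\in\fg_\Cx:=\fg+\mathrm{i}\fg$, let $Z_-$ be the component of $Z$ in the negative eigenspaces of $\ad\xi$, and put $\pi(Z):=Z_--Z_-^*$. Then $\pi(Z)$ is a skew-Hermitian element of $\fg_\Cx$, and $Z-\pi(Z)$ preserves every $U_q(\xi)$. Solve
\[
\dot Z=[Z,\pi(Z)],\quad Z(0)=E,\qquad \dot Q=Q\,\pi(Z),\quad Q(0)=I .
\]
The solution is global because $\norm{Z}\ff$ is conserved. The matrix $Q$ is unitary, conjugation by $Q$ preserves $\fg_\Cx$, and $Z=Q^*EQ$. The matrix $R:=Q^*\e^{tE}$ satisfies $\dot R=(Z-\pi(Z))R$, so it preserves every $U_q(\xi)$. Hence $\xi':=Q(1)\xi Q(1)^*$ satisfies~\eqref{eq:flag}. Being a Hermitian element of $\fg_\Cx$, it lies in $\fp+\mathrm{i}\fk$.

Finally we check the trace inequality, which is of Hersch--Zwahlen type. Let $\Pi_q$ and $\Pi_q'$ be the orthogonal projectors onto $U_q(\xi)$ and $U_q(\xi')$. Since $\xi'-\xi=\int(\Pi'_q-\Pi_q)\,\mathrm{d}q$, it is enough to show that $\tr(c\Pi_q')\le\tr(c\Pi_q)$. Let the columns of $F$ be an orthonormal basis of $U_q(\xi)$, which is invariant under $c$. Put
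\[
F_t:=\e^{tc}\e^EF=\exp\bigl(\e^{tc}E\e^{-tc}\bigr)\,F\,\e^{tF^*cF},\qquad \phi(t):=\tfrac12\log\det(F_t^*F_t).
\]
By the Cauchy--Binet formula in an eigenbasis of $c$, the determinant is a nonnegative combination of exponentials in $t$. So $\phi$ is convex, and $\phi'(0)=\tr(c\Pi'_q)$ by~\eqref{eq:flag}. The hypothesis on $\ad c$ keeps $\e^{tc}E\e^{-tc}$ bounded for $t\ge0$. Hence $\phi(t)\le t\tr(c\Pi_q)+C$ for $t\ge0$, and convexity gives $\phi'(0)\le\tr(c\Pi_q)$.
\end{proof}

\begin{prop}\label{prop:saddle}
At every singular point $x\in\W$ with $0<s(x)\le1$, the Hessian of $s$ has a negative eigenvalue.
\end{prop}
\begin{proof}
Choose $\xi\in\fp$ orthogonal to $\range J(x)$ with $\ip{\xi,\Delta}=1$. Then $\xi x=0$. On $\W$ we have $s(z)=\frac12z\zz\xi z-\ip{c,\xi}$, and the Euclidean gradient of this expression vanishes at $x$. So the Hessian of $s$ at $x$ is the form $v\mapsto v\zz\xi v$ on $\mathrm{T}_x\W=(\fp x)^\perp$. Moreover
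\begin{equation}\label{eq:negative}
\ip{c,\xi}=-s(x)<0 .
\end{equation}
The point $m:=\mu(x)=c+s(x)\Delta$ lies in the same open chamber $\fa_+\subset\fa$ as $b$. By~\eqref{eq:equiv}, $\xi$ is orthogonal to $[\fk,m]$, so $\xi\in\fa$ by (F2).

For $\theta>0$, let $V_{\pm\theta}:=\ker(\xi\mp\theta I)$ and $\fg^\theta:=\{E\in\fg:[\xi,E]=-\theta E\}$. If $E\in\fg^\theta$, then $Ex\in V_{-\theta}$ and $E\zz x\in V_\theta$. The space $\fg^\theta$ is a sum of root spaces, and no root vanishes at $m$. Hence the quadratic form
\[
q(E):=\norm{E\zz x}^2-\norm{Ex}^2=x\zz[E,E\zz]x=2\ip{m,[E,E\zz]}=2\ip{[m,E],E}
\]
is nondegenerate on $\fg^\theta$. Its negative index is $\dim\fn^\theta$, where $\fn^\theta$ is the sum of the root spaces in $\fg^\theta$ whose root is negative at $m$. Those roots are nonpositive at $c$, because $c$ lies in the closure of $\fa_+$.

Consider Lemma~\ref{lem:dense} with $\fn=\bigoplus_{\theta>0}\fn^\theta$, $r=0$ and $u=x$. Its conclusion would give $0\le y\zz\xi'y\le2\ip{c,\xi}$ for $y\in\M\neq\emptyset$, contrary to~\eqref{eq:negative}. So~\eqref{eq:onto} fails for $u=x$, and $\fn^\theta x\ne V_{-\theta}$ for some $\theta>0$. The map $E\mapsto Ex$ is injective on $\fn^\theta$ because $q$ is negative definite there. Therefore
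\[
\dim\fn^\theta<\dim V_{-\theta}.
\]

On $H:=V_\theta\oplus V_{-\theta}$, the form $v\zz\xi v$ is nondegenerate and has negative index $\dim V_{-\theta}$. Its pullback under the map $\fg^\theta\to H$, $E\mapsto(E\zz-E)x$, is $\theta q$. So the image of this map is a nondegenerate subspace of $H$ with negative index $\dim\fn^\theta$. Its $\xi$-orthogonal complement in $H$ must then contain a vector $v$ with $v\zz\xi v<0$. For all $E\in\fg^\theta$,
\[
0=v\zz\xi(E\zz-E)x=\theta\,v\zz(E\zz+E)x .
\]
The space $\fp$ is spanned by the matrices $E\zz+E$ with $E\in\fg^{\theta'}$, $\theta'>0$, together with its elements that commute with $\xi$. Apart from those with $\theta'=\theta$, all of these map $x$ into $H^\perp$. Hence $v\in(\fp x)^\perp$.
\end{proof}

\section{Convergence of the landing flow}\label{sec:convergence}
We first prove that almost every trajectory gets past the singular layers. We then estimate its distance to $\M$ and identify its limit. The first step uses a standard consequence of the center-stable manifold theorem, familiar from the literature on saddle avoidance \citep{PP17}.

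\begin{lem}\label{lem:null}
Let $b$ be admissible. Let $\mathcal{B}_b$ be the set of points of $\M_b$ whose trajectory under $\dot z=-\widetilde\Lambda(z)$ converges to an equilibrium in $\W$ at which the linearization has a positive eigenvalue. Then $\mathcal{B}_b$ has volume zero in the manifold $\M_b$.
\end{lem}
\begin{proof}
Apply the center-stable manifold theorem \citep[Thm.~III.7]{Shu87} to the time-one map. Each such equilibrium has a neighborhood in which the points that never leave under iteration lie on a $C^1$ disc of positive codimension. Countably many of these neighborhoods cover all such equilibria. A trajectory that converges to one of the equilibria lies on one of the corresponding discs at some integer time. Flow maps are local diffeomorphisms, so these trajectories fill a null subset of $\W$. This subset is invariant under the flow, and the flow is transverse to $\M_b=\{s=1\}$. Fubini's theorem in a flow box completes the proof.
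\end{proof}

\begin{thm}[Global existence and landing]\label{thm:exist}
Let $f\in C^2(\R^d)$ and $\lambda>0$. For almost every start, $\mu(x_0)$ is admissible, and the landing system~\eqref{eq:flow} has a unique solution, defined for all $t\ge0$, with $h(x(t))=\e^{-\lambda t}h(x_0)$.
\end{thm}
\begin{proof}
The field $\Lambda$ is $C^1$ on the regular set, which gives local existence and uniqueness. Let $b$ be admissible, and suppose that the solution from $x_0\in\M_b$ has a finite maximal time $T$. We show that $x_0\in\mathcal{B}_b$.

Let $z(\tau)$ be the trajectory of $-\widetilde\Lambda$ from $x_0$. Singular points are equilibria of this field, so $z$ never meets one. By Proposition~\ref{prop:desing}, $z(\tau)=x(t(\tau))$ with $t(\tau)=\int_0^\tau\norm{\nu(z)}^2<T$. Thus $z$ stays in the compact set $\{\e^{-\lambda T}\le s\le1\}\subset\W$ and is defined for all $\tau\ge0$. Along $z$,
\[
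\frac{\mathrm{d}s}{\mathrm{d}\tau}=-\lambda s\norm{\nu}^2,\qquad \Bigl\|\frac{\mathrm{d}z}{\mathrm{d}\tau}\Bigr\|\le C\norm{\nu}.
\]
Let $s_\infty>0$ be the limit of $s(z(\tau))$. The \L ojasiewicz inequality for the analytic function $s$, near the compact set $\{s=s_\infty\}$, gives $(s-s_\infty)^\gamma\le C\norm{\nu}$ for some $\gamma\in(0,1)$ and all large $\tau$. Hence
\[
\Bigl\|\frac{\mathrm{d}z}{\mathrm{d}\tau}\Bigr\|\le-C\,\frac{\mathrm{d}}{\mathrm{d}\tau}(s-s_\infty)^{1-\gamma}.
\]
So $z$ has finite length and converges to some $z_\infty\in\W$. Since $\int_0^\infty\norm{\nu(z)}^2\le T$, the point $z_\infty$ is singular. By Propositions~\ref{prop:desing} and~\ref{prop:saddle}, the linearization $-\lambda s_\infty\operatorname{Hess}s$ at $z_\infty$ has a positive eigenvalue. Thus $x_0\in\mathcal{B}_b$.

The set of regular $x$ for which the solution from $x^\sharp$ is not global is Borel, because the maximal time is lower semicontinuous. On each layer, $x\mapsto x^\sharp$ is an isometry onto the layer over an aligned conjugate. By Proposition~\ref{prop:admissible} and Lemma~\ref{lem:null}, this set therefore has volume zero in almost every layer. Since $\mu$ is a submersion off a null set, the coarea formula shows that it is Lebesgue null. For the same reason, $\mu(x^\sharp)$ is admissible for almost every $x$.
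\end{proof}

The proof does not use that $\nabla f$ is a gradient. Any $C^1$ vector field may take its place, for example the relative gradient of \citet{GVAA22}. The theorem also shows that the segment from $\mu(x^\sharp)$ to $c$ lies in the image of $\mu$ for almost every $x$. In this sense it is a dynamical form of the convexity theorem for moment polytopes \citep{Kir84b,OS00}.

\subsection{Convergence to the feasible set}\label{sec:distance}
Since $\mu$ is proper, \eqref{eq:decay} implies $\dist(x(t),\M)\to0$. Turning this into a useful rate is a separate problem, because the usual error bound involves the largest value of $\norm{J^+}$ on $\M$, which may be infinite. For central targets, we show that a single well-conditioned feasible point is enough.

\begin{thm}[Global error bound]\label{thm:error}
Let $c$ be central and $I\in\fp$. Suppose that some nonzero $y\in\M$ satisfies $\norm{Zy}\ge\sigma\norm{Z}\norm{y}$ for all $Z\in\fg$, where $\sigma>0$. Then
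\[
\dist(x,\M)^2\le10^3\,\sigma^{-6}\,\norm{h(x)}\qquad\text{for all }x\in\R^d .
\]
In particular, every solution of~\eqref{eq:flow} satisfies $\dist(x(t),\M)\le32\,\sigma^{-3}\norm{h(x_0)}^{1/2}\e^{-\lambda t/2}$.
\end{thm}
\begin{proof}
By homogeneity we may assume $\norm{y}=1$. Note that $\sigma\le1$ and $\norm{I}\le1/\sigma$. Put $\theta:=\sigma^2/2$ and $\kappa:=10/\theta^3=80\sigma^{-6}$. Let $\varepsilon:=\norm{h(x)}>0$, and let $z$ be a global minimizer of
\[
\Phi(z):=\tfrac12\norm{z-x}^2+\frac{\kappa}{2\varepsilon}\norm{h(z)}^2 .
\]
From $\Phi(z)\le\Phi(x)$ we get $\norm{z-x}^2\le\kappa\varepsilon$. We claim that $\varepsilon':=\norm{h(z)}\le\varepsilon/2$. Iterating the claim produces a sequence that converges to a point of $\M$ within distance $\sqrt{\kappa\varepsilon}/(1-2^{-1/2})$ of $x$, which proves the theorem.

Suppose instead that $\varepsilon'>\varepsilon/2$, and let $\xi:=h(z)/\varepsilon'$. The equation $\nabla\Phi(z)=0$ reads $(\kappa\varepsilon'/\varepsilon)\,\xi z=x-z$, so
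\begin{equation}\label{eq:small}
\norm{\xi z}^2\le4\varepsilon/\kappa .
\end{equation}
We also have $\norm{z}^2=1+2\ip{h(z),I}\le1+2\varepsilon'/\sigma$. Therefore
\[
2\ip{c,\xi}=z\zz\xi z-2\varepsilon'\le\frac{2\norm{z}^2}{\kappa}+\frac{\varepsilon}{2}-2\varepsilon'\le\frac2\kappa+\Bigl(\frac{4}{\sigma\kappa}-1\Bigr)\varepsilon'\le\frac2\kappa .
\]

Let $U:=U_{-\theta}(\xi)$, let $u$ be the orthogonal projection of $z$ onto $U$, and let $\fn$ be the sum of the negative eigenspaces of $\ad\xi$ in $\fg$. The other eigenspaces map $U$ into itself, so $\fg u+U=\fn u+U$. If this space were $\R^d$, Lemma~\ref{lem:dense} would provide $\xi'=A+\mathrm{i}B$ with $y\in U_{-\theta}(\xi')$ and $y\zz\xi'y\le2/\kappa$. The eigenvalues of $\xi'$ are at most $\norm{\xi}=1$, so $y\zz(\xi'+\theta I)(I-\xi')y\ge0$. Since $\norm{A}^2+\norm{B}^2=\norm{\xi}^2=1$, we would obtain
\[
\sigma^2\le\norm{Ay}^2+\norm{By}^2=\norm{\xi'y}^2\le\theta+(1-\theta)\,y\zz\xi'y\le\theta+2/\kappa<\sigma^2 .
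\]

Hence there is a unit vector $v$ orthogonal to $\fg u+U$. It satisfies $v\zz\xi v<-\theta$. For $A\in\fp$ we have $\ip{J(z)v,A}=v\zz A(z-u)$, so $\norm{J(z)v}\le\norm{z-u}\le\norm{\xi z}/\theta$. Together with~\eqref{eq:small}, this gives
\[
v\zz\nabla^2\Phi(z)v=1+\frac{\kappa\varepsilon'}{\varepsilon}\,v\zz\xi v+\frac\kappa\varepsilon\norm{J(z)v}^2\le1-\frac{\kappa\theta}2+\frac4{\theta^2}=1-\frac1{\theta^2}<0,
\]
which contradicts the minimality of $z$.
\end{proof}

For unit norm tight frames, bounding the distance by the residual is the Paulsen problem, and sharper constants are known in that case \citep{KLLR18,HM21}. Those proofs rescale a perturbation of the given frame within its group orbit. For tensors, scaling faces an obstacle: a tensor can have an exponentially small residual although the closure of its orbit misses $\M$ \citep{FR21}. We are not aware of an earlier polynomial bound of the following kind.

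\begin{cor}[Paulsen problem for tensors]\label{cor:tensor}
For a real or complex $n\times n\times n$ tensor $x$, let $\rho_1(x),\rho_2(x),\rho_3(x)$ be the $n\times n$ Gram matrices of its three flattenings. Let $\M$ be the set on which all three equal $I/n$. There are absolute constants $C$ and $n_0$ such that, for all $n\ge n_0$ and all $x$,
\[
\dist(x,\M)^2\le C\,n^3\max_a\norm{\rho_a(x)-I/n}\ff .
\]
\end{cor}
\begin{proof}
Every $Z\in\fg$ has the form $\zeta I+\sum_aA_a^{(a)}$, where $\zeta\in\R$ and $A_a^{(a)}$ is a traceless matrix $A_a$ acting on index $a$. Scale the inner product so that $\norm{Z}^2=4(n\zeta^2+\sum_a\norm{A_a}\ff^2)$. This norm dominates the spectral norm, and $\norm{h(x)}\le\max_a\norm{\rho_a(x)-I/n}\ff$ by the Cauchy--Schwarz inequality.

Take indices modulo $n$. Let $y_{ijl}:=\epsilon_{ij}/n$ if $i+j+l=0$ and $y_{ijl}:=0$ otherwise, where the $\epsilon_{ij}$ are independent uniform signs. Then $y\in\M$. The vector $A_a^{(a)}y$ is orthogonal to $y$ and has squared norm $\norm{A_a}\ff^2/n$. Furthermore,
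\[
\ip{A_1^{(1)}y,A_2^{(2)}y}=\frac1{n^2}\sum_t\sum_{i,j}\overline{(A_1)_{i,i+t}}\,(A_2)_{j,j+t}\,\epsilon_{i+t,j}\,\epsilon_{i,j+t}.
\]
The term $t=0$ vanishes because the traces do. For $t\ne0$, each entry of the matrix $(\epsilon_{i+t,j}\epsilon_{i,j+t})_{i,j}$ shares a sign with at most two other entries. This matrix is thus a sum of three matrices, each with independent centered entries bounded by $1$. Each of them has spectral norm at most $C\sqrt n$ with probability at least $1-2\e^{-n}$ \citep[Thm.~4.4.5]{Ver18}. The other two pairs of indices are treated in the same way.

By a union bound, for large $n$ some choice of signs bounds all cross terms by $Cn^{-3/2}\norm{A_a}\ff\norm{A_{a'}}\ff$. For this choice and $n\ge n_0$,
\[
\norm{Zy}^2\ge\zeta^2+\frac1{2n}\sum_a\norm{A_a}\ff^2\ge\frac{\norm{Z}^2}{8n}.
\]
So $y$ is regular, and Theorem~\ref{thm:error} applies with $\sigma^2=1/(8n)$.
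\end{proof}

\subsection{Convergence to a critical point}
We call $x^*\in\M$ \emph{critical} if there are $y_j\to x^*$ and $A_j\in\fp$ with $\nabla f(y_j)+A_jy_j\to0$. This is the approximate KKT condition, which holds at every local minimizer without any constraint qualification \citep{AHM11}. At a regular point it says that the Riemannian gradient of $f$ on $\M$ vanishes.

We need some properties of functions definable in the structure $\R_{\mathrm{an}}$, which contains the semialgebraic sets and the restrictions of analytic functions to compact boxes \citep{vdDM96}. A definable family of nonempty sets has a definable selection. A definable function of $r>0$ is $C^1$ and monotone near $0$, and there it is either zero or asymptotic to $ar^\gamma$ with $a\neq0$ and $\gamma\in\mathbb{Q}$. In particular, bounded definable arcs have finite length near $0$. Deriving gradient inequalities from extremal arcs, as we do below, is an idea of \citet{Kur98}.

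\begin{thm}[Convergence to the critical set]\label{thm:critical}
Let $x(t)$, $t\ge0$, be a solution of~\eqref{eq:flow} with $\mu(x_0)$ admissible; by Theorem~\ref{thm:exist} this covers almost every start. Then $f(x(t))$ converges, and every $\omega$-limit point of $x(t)$ is a critical point of~\eqref{prob}. If $f$ is real analytic, then the trajectory has finite length and converges to a single critical point.
\end{thm}
\begin{proof}
\emph{The normal term is integrable.} The semialgebraic function $s$ has finitely many critical values on $\W$. So for some $s_0\in(0,1)$, the bounded set $\Omega:=\{x\in\W:0<s(x)<s_0\}$ consists of regular points. For $0<r<s_0$, let $\psi(r)$ be the maximum of $\norm{J^+\Delta}$ on the compact layer $\{s=r\}$, and let $y(r)$ be a definable selection of maximizers. Differentiating $h(y(r))=r\Delta$ gives $Jy'=\Delta$, whence $\norm{y'(r)}\ge\psi(r)$. The arc $y$ has finite length near $0$, so $\psi$ is integrable there. After decreasing $s_0$, there is thus a rational $\beta>0$ with $\psi(r)\le Cr^{2\beta-1}$. Equivalently,
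\begin{equation}\label{eq:normal}
\norm{J^+h}\le Cs^{2\beta}\qquad\text{on }\Omega .
\end{equation}

\emph{Limit points are critical.} Along the trajectory we have $s=\e^{-\lambda t}$, so for large $t$,
\begin{equation}\label{eq:energy}
\frac{\mathrm{d}}{\mathrm{d}t}f(x(t))=-\norm{P\nabla f}^2+O(\e^{-2\beta\lambda t}).
\end{equation}
The trajectory is bounded. It follows that $\int_0^\infty\norm{P\nabla f}^2\,\mathrm{d}t<\infty$ and that $f(x(t))$ has a limit $f_\infty$. Every $\omega$-limit point lies in $\M$ by~\eqref{eq:decay}. If one of them were not critical, $\norm{P\nabla f}$ would be bounded away from zero at the regular points of a ball around it. The speed is bounded by~\eqref{eq:normal}, so the trajectory would spend an infinite time in that ball. This contradicts the finiteness of the integral.

\emph{A gradient inequality, uniform over the layers.} Let $f$ be analytic, and put $g:=\norm{P\nabla f}+s^\beta$ on $\Omega$. We claim that for some $\gamma\in[\frac12,1)$,
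\begin{equation}\label{eq:loja}
|f-f_\infty|^\gamma\le Cg\qquad\text{at all points of $\Omega$ where $|f-f_\infty|$ is small enough.}
\end{equation}
The function $r\mapsto\min\bigl(1,\inf\{g(x):x\in\Omega,\ |f(x)-f_\infty|=r\}\bigr)$ is definable. If~\eqref{eq:loja} fails for every such $\gamma$, this function is $O(r)$. There is then a definable arc $w(r)\in\Omega$ with $|f(w(r))-f_\infty|=r$ and $g(w(r))\le Cr$ for small $r$. Along this arc, $s$ tends monotonically to $0$, and so does the length $\ell(r)$ of $w$ on $(0,r]$. We have $w'=Pw'+(s\circ w)'J^+\Delta$. Integrating $\ip{\nabla f,w'}$ over $(0,r]$ gives
\[
r\le Cr\,\ell(r)+C\int_0^{s(w(r))}\psi\le Cr\,\ell(r)+Cs(w(r))^{2\beta}\le Cr\,\ell(r)+Cr^2 .
\]
This is false for small $r$, which proves~\eqref{eq:loja}.

\emph{Finite length.} Let $\mathcal{E}(t):=\int_t^\infty\norm{P\nabla f}^2+\e^{-2\beta\lambda t}$. Then $-\dot{\mathcal{E}}\ge g^2/C$. By~\eqref{eq:energy}, $\mathcal{E}\le|f-f_\infty|+Cs^{2\beta}$. Since $2\gamma\ge1$, \eqref{eq:loja} yields $\mathcal{E}^\gamma\le Cg$ for large $t$. Together with~\eqref{eq:normal}, this gives
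\[
\norm{\dot x}\le Cg\le-C\,\frac{\mathrm{d}}{\mathrm{d}t}\mathcal{E}^{1-\gamma},
\]
and the right-hand side is integrable.
\end{proof}

\subsection{Which equilibria attract}
\begin{thm}[Second-order optimality]\label{thm:second}
For almost every start, if $x(t)$ converges to a regular point $x^*$, then the Riemannian Hessian of $f$ on $\M$ is positive semidefinite at $x^*$. In particular, if $c$ is a regular value of $\mu$ and $f$ restricts to a Morse function on $\M$, then $x(t)$ converges to a local minimizer of~\eqref{prob} for almost every start.
\end{thm}
\begin{proof}
Let $b=\mu(x_0)$ be admissible. The regular point $x^*$ belongs to $\W$, it satisfies $\nu(x^*)\neq0$, and it is critical by Theorem~\ref{thm:critical}. The trajectory of $-\widetilde\Lambda$ from $x_0$ is a reparameterization of $x(t)$ and also converges to $x^*$. Near $x^*$, the set $\M=\{s=0\}$ is an invariant submanifold on which $\widetilde\Lambda=\norm{\nu}^2P\nabla f$. A negative eigenvalue of the Riemannian Hessian thus gives a positive eigenvalue of the linearization of $-\widetilde\Lambda$, and then $x_0\in\mathcal{B}_b$. The starts with such a limit form a Borel set, which is null by the coarea argument of Theorem~\ref{thm:exist}.

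In the Morse case the critical set is finite. The $\omega$-limit set is connected, so it is a single critical point, at which the Hessian is semidefinite and nonsingular.
\end{proof}

By Sard's theorem, almost every target $c$ is a regular value. So is the target for unit norm tight frames of $n$ vectors in dimension $p$ when $n$ and $p$ are coprime \citep{DS06}.

\subsection{A discrete-time counterpart}
\citet{GVAA22} close by asking for a discretization that retains the convergence properties of their flow. For~\eqref{eq:flow}, explicit Euler steps with restarts retain almost global convergence. Starting with $\eta=1$, iterate $x_{j+1}=x_j-\eta\Lambda(x_j)$. Accept the step if $x_{j+1}$ is regular, $\norm{h(x_{j+1})}\le\norm{h(x_0)}+1$, and
\begin{equation}\label{eq:test}
L(x_{j+1})\le L(x_j)-\frac\eta2\bigl(\norm{P(x_j)\nabla f(x_j)}^2+\norm{h(x_j)}\bigr),\qquad L:=f+\eta^{-1/2}\norm{h}.
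\end{equation}
Otherwise halve $\eta$ and restart from $x_0$.

\begin{cor}\label{cor:discrete}
Let $c$ be a regular value of $\mu$. For almost every start there are finitely many restarts, and the iterates of the last run converge to the set of critical points of~\eqref{prob}.
\end{cor}
\begin{proof}
A run that is never interrupted is bounded, and summing~\eqref{eq:test} shows that $h\to0$ and $P\nabla f\to0$ along it. So it suffices to show that no step is rejected when $\eta$ is small.

Choose $\delta\in(0,1)$ such that the compact set $\{\norm{h}\le\delta\}$ consists of regular points. By Theorem~\ref{thm:exist}, the flow reaches $\{\norm{h}<\delta\}$ in finite time along a compact arc of regular points. Let $D$ be the union of $\{\norm{h}\le\delta\}$ and a compact neighborhood of this arc, small enough to consist of regular points with $\norm{h}\le\norm{h(x_0)}+1$. For $x\in D$ and $x_+=x-\eta\Lambda(x)$, we have $\norm{\Lambda}^2\le\norm{P\nabla f}^2+C\norm{h}$ and
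\[
h(x_+)=(1-\eta\lambda)h+\eta^2\mu(\Lambda),\qquad f(x_+)\le f-\eta\norm{P\nabla f}^2+C\eta\norm{h}+C\eta^2\norm{\Lambda}^2 .
\]
For small $\eta$, the first identity makes $\{\norm{h}\le\delta\}$ invariant. By the convergence of Euler's method on bounded time intervals, all iterates then stay in $D$. There,
\[
L(x_+)-L(x)\le-(\eta-C\eta^{3/2})\norm{P\nabla f}^2-(\lambda\eta^{1/2}-C\eta)\norm{h},
\]
which implies~\eqref{eq:test} for small $\eta$.
\end{proof}

\subsection{Sharpness}\label{sec:sharp}
\emph{Alignment is needed.} For tensors as in Corollary~\ref{cor:tensor}, let $c=\mu(e_2\otimes e_1\otimes e_1)$ and $b=\mu(e_1\otimes e_1\otimes e_1)$. At the midpoint of $b$ and $c$, the Gram matrices have ranks $2,1,1$, which no tensor achieves. The image of $\mu$ is closed. By~\eqref{eq:decay}, no solution starting near $e_1\otimes e_1\otimes e_1$ is global.

In the remaining examples, $d=3$, $\ip{A,B}=\tr(A\zz B)$, and $\fp$ is spanned by $I$ and $D_0:=\diag(1,-1,0)$. Subscripts $1,2,3$ denote coordinates.

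\emph{The normal term cannot be replaced by the gradient of the penalty.} Let $\M=\{\norm{x}=1,\ x_1^2-x_2^2=-\frac12\}$ and $f=\frac12x_2^2$, and consider
\[
\dot x=-P\nabla f-\lambda\nabla\tfrac12\norm{h}^2=-P\nabla f-\lambda h(x)x .
\]
The coefficient of $D_0$ in $h(x)$ is $a=\frac14(x_1^2-x_2^2+\frac12)$. Since $\norm{h}$ does not increase, $a\le\norm{h(x(0))}$. The kernel of $J$ is spanned by $v=(x_2x_3,\,x_1x_3,\,-2x_1x_2)$. In the cone $\{0<2x_2<x_1<x_3\}$ we have $a>0$ and
\[
\frac{\mathrm{d}}{\mathrm{d}t}\log\frac{x_2}{x_1}=-\frac{(x_1^2-x_2^2)x_3^2}{\norm{v}^2}+2\lambda a\le-\frac13+2\lambda a,\qquad
\frac{\mathrm{d}}{\mathrm{d}t}\log\frac{x_1}{x_3}=-\frac{x_2^2(x_3^2+2x_1^2)}{\norm{v}^2}-\lambda a<0 .
\]
A trajectory that starts in the cone with $\lambda\norm{h(x(0))}<\frac16$ therefore stays in it, and the closure of the cone misses $\M$. For small $\lambda$, an open set of trajectories fails to land.

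\emph{Singular limits need not have Lagrange multipliers.} Let $\M=\{\norm{x}=1,\ x_1^2=x_2^2\}$ and $f=x_1$. By~\eqref{eq:decay}, the landing flow preserves the region $x_1>|x_2|$. The only regular critical points with $x_1\ge0$ are nondegenerate maxima. By Theorems~\ref{thm:critical} and~\ref{thm:second}, almost every trajectory in the region converges to one of the singular points $(0,0,\pm1)$, where $\nabla f\notin\fp x$. For the same $\M$, the points $(\delta,0,\sqrt{1-\delta^2})$ show that the power of $\norm{h}$ in Theorem~\ref{thm:error} cannot be improved.

\section{Conclusion}\label{sec:conclusion}
Global convergence of landing flows extends from the Stiefel manifold to the compact fibers of quadratic moment maps, smooth or not, up to a null set of starting points. On the Stiefel manifold the trajectories meet no singular layers. In general they do, but an autonomous and straight motion of the layer makes every singular point on the way repelling in some direction, independently of the objective. Two questions remain open. One is to bound the number of steps in Corollary~\ref{cor:discrete} polynomially in the dimension for a random start. The other is whether the linear solve in~\eqref{eq:flow} can be replaced by a few matrix multiplications without losing these guarantees.

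\end{document}
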